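# Storage Versus Detours: The Price of Anarchy for Flows Over Time with Spillback from Full Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillback can make the price of anarchy (PoA) of flows over time arbitrarily large. We ask how much storage the edges need to prevent this. We consider one source, one sink, a constant inflow rate, and edges whose inflow capacity exceeds their outflow capacity. Let $D$ be the largest detour, $B$ the least waiting time that an edge can store, and $\rho=D/B$.

For networks in which only full edges cause spillback, the threshold is $\rho=1$. At $\rho\ge1$, known examples on three vertices have unbounded PoA. For $\rho<1$ we prove that the PoA on $n$ vertices is at most $2+n/(1-\rho)$, and that its upper limit for large flow amounts is at most $(1+\sqrt{n\rho})^2/(1-\rho)$. If the capacities are integers and $\rho$ is polynomially small in their sum, every equilibrium is optimal up to an additive term independent of the flow amount. In particular, the PoA is $1$ if there are no detours.

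For equilibria whose arrival times are eventually linear, the worst long-run ratio for $\rho<1$ is exactly $1/(1-\rho)$. This last result also allows inflow capacities to cause spillback.

## 1 Introduction

A queue at a bottleneck delays drivers, but it also makes longer routes attractive and so spreads traffic over the network. This works only if the road can hold the queue. If the road fills up before the waiting time has made up for the detour, the jam moves back over the junction. It then delays both routes equally, and the longer one stays empty.

Israel and Sering [6] used this effect to show that the *price of anarchy* (PoA) of flows over time with spillback is unbounded even in very restricted networks. They also gave two upper bounds. On a fixed network the PoA stays bounded as the flow amount grows, by a constant that depends on the capacities. On networks saturated by a quickest flow it is at most $ce/(ce-1)$, provided the smallest spillback factor $c$ of the equilibria exceeds $1/e$. Neither bound involves the storage capacities, although a planner can choose these and cannot choose $c$.

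We therefore ask: *how much storage makes spillback harmless?* One cannot simply provide so much storage that spillback never occurs. If the inflow rate exceeds the capacity of a minimum cut, the queues grow without bound, and finite storage cannot hold them. We show that, as long as only full edges cause spillback, it suffices for each edge to store a waiting time that is long compared with the detours. The spillback itself may be arbitrarily strong.

**Related work.** Flows over time go back to Ford and Fulkerson [5]. Koch and Skutella [7] described the equilibria of the model without spillback and proved that they are optimal when all routes have equal length. In that model, Bhaskar et al. [1] obtain a PoA of $e/(e-1)$ after reducing edge capacities, and Correa et al. [3] obtain it after reducing the inflow rate. Cominetti et al. [2] proved that equilibria reach a steady state if the inflow rate is at most the minimum cut. Olver et al. [8] proved that they become linear for every inflow rate.

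The competition between storage and detour was identified for two routes by Daganzo [4]. Wada et al. [10] study the steady-state throughput of a given congestion pattern. Our model is due to Sering and Vargas Koch [9]. Ziemke et al. [11] showed that its equilibria may oscillate forever, so a general bound cannot rely on a steady state.

Our proofs build on two earlier ideas. One is the potential of [2], with its analysis by level sets and integrality. The other is the logarithmic bound on queue growth from [1], which is also used in [3, 6]. We truncate the potential to a region near the sink in which there is no spillback, and we average over the truncation point to control the resulting boundary terms.

**Contribution and outline.** Section 2 defines the model, the largest detour $D$, the buffer time $B$ and the ratio $\rho=D/B$. Throughout, each edge has a larger inflow than outflow capacity. We call a network *storage-limited* if its inflow capacities are so large that only full edges cause spillback.

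Section 3 recalls why the PoA is unbounded at $\rho\ge1$ and proves a lower bound of $1/(1-\rho)$ for $\rho<1$. Section 4 proves the following upper bounds for $\rho<1$.

- In storage-limited networks the PoA is at most $2+n/(1-\rho)$ for every flow amount (Theorem 2). In the long run it is at most $(1+\sqrt{n\rho})^2/(1-\rho)$, and $n$ may be replaced by a logarithmic term in the capacities (Theorem 3).
- Equilibria that are eventually linear have long-run ratio at most $1/(1-\rho)$, whether or not the network is storage-limited (Theorem 4). This is tight.
- Suppose a storage-limited network has an integer inflow rate and integer outflow capacities with total sum $N$, and that $B\ge64N^{11}D$. Then every equilibrium finishes within $16N^{10}D$ of the optimum (Theorem 5). For these networks the bound $\Theta(1)$ of [6] improves to $1+O(1/M)$, where $M$ is the flow amount.

None of these bounds assumes a saturated network or a lower bound on the spillback factors. Section 5 lists what remains open. Proofs omitted from the main text are in the appendices.

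## 2 The Model

We use the model of [6, 9].

**Flow dynamics.** A network is a directed graph $G=(V,E)$ with $n$ vertices, $m$ edges, a source $s$, a sink $t$ and an inflow rate $r_0>0$. Every vertex and edge lies on a simple $s$-$t$ path. An edge $e$ has a transit time $\tau_e\ge0$, an outflow capacity $\nu_e>0$, an inflow capacity $\nu_e^+$ and a storage capacity $\sigma_e\in(\nu_e^+\tau_e,\infty]$. Directed cycles have positive transit time, and all finite data are rational. Edges leaving $s$ have $\sigma_e=\infty$ and $\nu_e^+>r_0$.

We assume throughout that $\nu_e^+>\nu_e$. The network is *storage-limited* if, in addition,
$$\nu_e^+\ \ge \sum_{e'\in\delta^-(u)}\nu_{e'}\qquad\text{for all } e=uv\in E.$$
Here $\delta^-$ and $\delta^+$ denote the edges entering and leaving a vertex or a set of vertices.

A flow over time consists of bounded inflow and outflow rates $f_e^\pm\ge0$ with integrals $F_e^\pm$. It starts from the empty network, conserves flow outside $\{s,t\}$, and leaves $s$ at rate $r_0$. The queue of $e$ is $z_e(\theta)=F_e^+(\theta-\tau_e)-F_e^-(\theta)\ge0$. The edge is *full* if $F_e^+(\theta)-F_e^-(\theta)=\sigma_e$.

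The inflow bound $b_e^+$ equals $\min\{f_e^-,\nu_e^+\}$ if $e$ is full and $\nu_e^+$ otherwise. The push rate $b_e^-(\theta)$ equals $\nu_e$ if $z_e(\theta)>0$ and $\min\{f_e^+(\theta-\tau_e),\nu_e\}$ otherwise. An edge with $f_e^-<b_e^-$ is *throttled*. The flow is *feasible* if the following hold at almost all times.

- *Inflow:* $f_e^+\le b_e^+$ for every edge.
- *Fair allocation:* each vertex $v$ has a spillback factor $c_v\in(0,1]$ with $f_e^-=\min\{b_e^-,c_v\nu_e\}$ for all $e\in\delta^-(v)$.
- *No slack:* if an edge entering $v$ is throttled, then some $e\in\delta^+(v)$ has $f_e^+=b_e^+$.
- *No deadlock:* the full edges contain no cycle.

**Nash flows over time.** The waiting time $q_e(\theta)$ is the least $q\ge0$ with $F_e^-(\theta+\tau_e+q)=F_e^+(\theta)$. We name a particle by the volume $\phi\ge0$ that enters before it. Its earliest arrival times, or *labels*, are
$$\ell_s(\phi)=\phi/r_0,\qquad \ell_v(\phi)=\min_{e=uv}\big(\ell_u(\phi)+\tau_e+q_e(\ell_u(\phi))\big).$$
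Edges attaining the minimum are *active*. A feasible flow is a *Nash flow over time* if almost all flow uses only active edges.

We take the following facts from [9]. Nash flows over time exist, and their labels are non-decreasing and Lipschitz continuous. They satisfy
$$x_e(\phi):=F_e^+(\ell_u(\phi))=F_e^-(\ell_v(\phi))\qquad\text{for all }e=uv\text{ and }\phi\ge0,\tag{1}$$
and $x(\phi)$ is a static $s$-$t$ flow of value $\phi$.

**Detours and buffer time.** Let $\pi_v=\ell_v(0)$ be the distance from $s$ to $v$ with respect to $\tau$, and put $\bar\tau_e=\tau_e+\pi_u-\pi_v\ge0$ for $e=uv$. The *detour* of an $s$-$t$ path $P$ is $\bar\tau(P)=\tau(P)-\pi_t$. We define
$$D=\max_{P\text{ simple}}\bar\tau(P),\qquad B=\min_{e\in E}\Big(\frac{\sigma_e}{\nu_e}-\tau_e\Big)>0,\qquad \rho=\frac DB .$$
A particle entering a full edge waits there for at least the *buffer time* $B$. Note that $\bar\tau_e\le D$ for every edge.

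**Optimal flows and the price of anarchy.** Call a static flow $y$ *admissible* if it is a sum of flows on simple $s$-$t$ paths with $y_e\le\nu_e$ and $|y|\le r_0$. The largest value $\kappa$ of such a flow is the minimum of $r_0$ and the capacity of a minimum cut. By [5], the largest amount that can reach $t$ by time $\pi_t+T$ is
$$\max_{y\text{ admissible}}\Big(T|y|-\sum_e\bar\tau_ey_e\Big).\tag{2}$$
The optimal completion time for an amount $M>0$ therefore satisfies
$$\pi_t+M/\kappa\ \le\ T_{\rm opt}(M)\ \le\ \pi_t+D+M/\kappa.\tag{3}$$
A Nash flow over time $f$ has completion time $T_f(M)=\ell_t(M)$. We set
$$\mathrm{PoA}(M)=\sup_f\frac{T_f(M)}{T_{\rm opt}(M)},\qquad \mathrm{PoA}_\infty=\limsup_{M\to\infty}\mathrm{PoA}(M).$$
We call $f$ *eventually linear* if all its labels are affine for large $\phi$. This includes every equilibrium with finitely many phases.

**Further notation.** Put $\nu_\Sigma=\sum_{e\in E}\nu_e$. We work with the *reduced labels* $p_v=\ell_v-\pi_v$, which vanish at $\phi=0$. A particle $\phi>0$ is *regular* if all $p_v$ and $x_e$ are differentiable at $\phi$, and $p_u'=p_v'$ for every edge $e=uv$ with $p_v=p_u+\bar\tau_e$. Almost every particle is regular, because a Lipschitz function has derivative zero almost everywhere on each level set.

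## 3 Lower Bounds on the Price of Anarchy

We first locate the known examples on the scale of $\rho$. We then show how the PoA grows as $\rho$ approaches $1$.

**Detours that reach the buffer time.** The following is the construction of [6, Theorem 2] with larger inflow capacities.

**Proposition 1** (cf. [4, 6, 9]). *For every rational $\rho\ge1$ and integer $k\ge2$ there is a storage-limited network with $D/B=\rho$, three vertices and $2k$ edges of outflow capacity $1$ such that $\mathrm{PoA}_\infty\ge k$.*

*Proof.* Let $r_0=k$. Take $k$ edges $sv$ of transit time $0$, one edge $e^*=vt$ of transit time $0$ and storage $1$, and $k-1$ edges $vt$ of transit time $\rho$. All other storage capacities are infinite, and all inflow capacities are $k+1$.

Split the flow equally over the edges $sv$ and send all of it through $e^*$. Once $e^*$ is full, set $c_v=1/k$. The waiting time on $e^*$ never exceeds $1\le\rho$, so this is a Nash flow over time. It has $T_f(M)=M$, whereas $\kappa=k$. ∎

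The same completion time results if $e^*$ has infinite storage and $\nu^+_{e^*}=\nu_{e^*}=1$. Thus no amount of storage helps without some assumption on the inflow capacities.

**Detours below the buffer time.** For $\rho<1$, one full edge outweighs any detour. Capacity can still be lost, because a short route may occupy several bottlenecks that an optimal flow would assign to different routes.

**Theorem 1.** *Let $0<\rho<1$ and $R<1/(1-\rho)$. There is an acyclic storage-limited network with $D/B\le\rho$ and an eventually linear Nash flow over time $f$ such that $\lim_{M\to\infty}T_f(M)/T_{\rm opt}(M)>R$.*

The construction uses a network of capacity $k$ with detours at most $j$, in which every unit of static flow beyond $k-j$ costs at least $k$. A thin parallel edge fills up at a travel time just below $k$. It then blocks the entrance and holds the throughput near $k-j$.

## 4 Upper Bounds on the Price of Anarchy

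Fix a Nash flow over time. Our arguments use $B$ only as a lower bound and $D$ only as an upper bound. We may therefore assume $B<\infty$ and $D>0$, and obtain the remaining cases as limits.

### 4.1 The Queues Close to the Sink

We represent the inflow by a virtual edge $e_0=s_0s$ with $\nu_{e_0}=r_0$, $\bar\tau_{e_0}=0$, $x_{e_0}(\phi)=\phi$ and $p_{s_0}=-\infty$. From now on, paths start with $e_0$, and sums over edges and cuts include it. The numbers $n$, $m$ and $\nu_\Sigma$ keep their meaning.

The *waiting interval* of $e=uv$ for particle $\phi$ is the open interval
$$I_e(\phi)=\big(p_u(\phi)+\bar\tau_e,\ p_v(\phi)\big),$$
which may be empty. We call real numbers on this axis *levels*. The first lemma shows that full edges do not disturb the levels in the *safe zone* $(p_t-B,\,p_t)$.

**Lemma 1.**

*(a) At regular particles, every edge $e=uv$ has $x_e'\le\nu_ep_v'$, and $x_e'>0$ implies $p_v\ge p_u+\bar\tau_e$. Hence $x'$ is a convex combination of simple paths to $t$ along which $p$ is non-decreasing.*

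*(b) We have $p_v(\phi)\le p_t(\phi)$ for all $v$ and $\phi$.*

*(c) If an edge leaving $v$ is full at time $\ell_v(\phi)$, then $p_v(\phi)\le p_t(\phi)-B$.*

*(d) Let the network be storage-limited and $\phi$ regular. If $e=uv$ has $I_e\ne\emptyset$ and $p_v>p_t-B$, then $x_e'=\nu_ep_v'$.*

For a level $\lambda$, define the capacity waiting at $\lambda$ and the *truncated potential* by
$$g(\phi,\lambda)=\sum_{e:\ \lambda\in I_e(\phi)}\nu_e,\qquad Z(\phi,\lambda)=\int_\lambda^\infty g(\phi,\xi)\,d\xi=\sum_{e=uv}\nu_e\big[p_v-\max\{\lambda,p_u+\bar\tau_e\}\big]^+ .$$
The waiting intervals on a path cover all levels below $p_t$ except for its detour. This gives a lower bound on $g$.

**Lemma 2.** *For every $\beta>0$ and every admissible $y$,*
$$\int_{p_t-\beta}^{p_t}g(\phi,\lambda)\,d\lambda\ \ge\ \beta|y|-\sum_e\bar\tau_ey_e .$$
*In particular, the integral is at least $\kappa(\beta-D)$.*

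*Proof.* Let $P$ be a path of $y$. For each $\lambda<p_t$, some edge $e=uv$ of $P$ has $p_u\le\lambda<p_v$. Then $\lambda\in I_e$ or $\lambda\in[p_u,p_u+\bar\tau_e]$. So the waiting intervals of $P$ cover a subset of $(p_t-\beta,p_t)$ of measure at least $\beta-\bar\tau(P)$. Multiply by the flow on $P$, sum over the paths, and use $y_e\le\nu_e$. ∎

Next we bound the growth of $Z$. A level is *generic* if it differs from all the numbers $p_v$ and $p_u+\bar\tau_e$. An edge $e=uv$ *crosses* $\lambda$ if $x_e'>0$ and $p_u<\lambda<p_v$. By Lemma 1(a), the edges crossing a generic level below $p_t$ carry total flow $1$.

**Lemma 3.** *Let the network be storage-limited, $\phi$ regular, and $\lambda$ a generic level in the safe zone. Then $Z$ is differentiable at $(\phi,\lambda)$, with $\partial_\lambda Z=-g$ and*
$$\partial_\phi Z\ \le\sum_{e=uv\text{ crosses }\lambda}x_e'\,\min\Big\{n,\ 1+\ln\frac{p_t'}{p_v'}\Big\}\ \le\ n.$$

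We will average $Z$ over a moving interval of levels. The function $Z$ is Lipschitz, and for each particle only finitely many levels are not generic. By dominated convergence, such averages may be differentiated under the integral sign at regular particles.

### 4.2 Price of Anarchy below the Threshold

Let a level move along with $p_t$. The potential above it gains at most $n$ per unit of flow and loses $g$ per unit of time at the sink. Since it stays non-negative, the time is bounded in terms of the flow.

**Theorem 2.** *Every storage-limited network with $\rho<1$ satisfies, for all $M>0$,*
$$\mathrm{PoA}(M)\le 2+\frac n{1-\rho}.$$

*Proof.* Put $T=T_{\rm opt}(M)-\pi_t$ and $\beta=\min\{T,B\}$. The average of $g$ over $(p_t-\beta,p_t)$ is at least $(1-\rho)M/T$. This follows from Lemma 2, together with (2) if $\beta=T$ and with (3) if $\beta=B$.

Let $Y(\phi)$ be the average of $Z(\phi,\cdot)$ over this interval, with the term of $e_0$ omitted. Then $Y(0)=0$ and $Y\ge0$. The omitted term is non-decreasing in $\phi$ at each fixed level. It contributes nothing to $g$ on the interval when $p_t-p_s>\beta$. Lemma 3 therefore gives
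$$Y'\le n-(1-\rho)\frac MT\,p_t'\cdot\mathbf 1[p_t-p_s>\beta].$$
Almost everywhere, the derivative of $[p_t-p_s-\beta]^+$ is at most $p_t'\cdot\mathbf 1[p_t-p_s>\beta]$. Integrating over $[0,M]$ yields
$$p_t(M)\le p_s(M)+\beta+\frac{nT}{1-\rho}.$$
Finally, $p_s(M)=M/r_0\le T$ and $\beta\le T$. ∎

Together with Proposition 1, this shows that $\rho=1$ is the exact threshold for a bounded PoA in storage-limited networks with a bounded number of vertices. The logarithmic term in Lemma 3 gives a long-run bound that tends to $1$ as $\rho\to0$.

**Theorem 3.** *Every storage-limited network with $\rho<1$ satisfies*
$$\mathrm{PoA}_\infty\le\frac{(1+\sqrt{\Lambda\rho})^2}{1-\rho},\qquad\text{where }\ \Lambda=\min\Big\{n,\ 4+2\ln\frac{\nu_\Sigma}{(1-\rho)\kappa}\Big\}.$$

For unit outflow capacities, $r_0\ge1$ and fixed $\rho<1$, this bound is $O(\log m)$. At $\rho=1$, Proposition 1 gives $m/2$.

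The dependence on the network disappears for equilibria that settle down. Here the network need not be storage-limited, and the standing assumption $\nu_e^+>\nu_e$ suffices.

**Theorem 4.** *If $\rho<1$, then every eventually linear Nash flow over time $f$ satisfies*
$$\lim_{M\to\infty}\frac{T_f(M)}{T_{\rm opt}(M)}\le\frac1{1-\rho}.$$

By Theorem 1, this is best possible over the networks with $D/B\le\rho$.

### 4.3 Price of Anarchy for Large Storage

Theorem 3 still permits a small permanent loss of throughput for every finite $B$. We now show that a finite amount of storage removes this loss completely.

In this subsection the network is storage-limited, and $r_0$ and all $\nu_e$ are integers. Integrality can be reached by scaling all rates and volumes, which changes neither $B$ nor $D$. Put $N=r_0+\nu_\Sigma$, so that $N\ge2\kappa$ and $N\ge m+1\ge n$. For $\lambda<p_t$ define
$$\Psi(\phi,\lambda)=Z(\phi,\lambda)-\kappa(p_t-\lambda)=\int_\lambda^{p_t}\big(g(\phi,\xi)-\kappa\big)\,d\xi .$$
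The second equality uses Lemma 1(b). Lemma 2 and $g\le N$ give
$$-\kappa D\le\Psi(\phi,\lambda)\le N(p_t-\lambda).\tag{4}$$

Call a generic level *clean* if it lies in no interval $[p_u,p_u+\bar\tau_e]$ with $e=uv\in E$. The levels that are not clean have measure at most $mD$. At a clean level $\lambda<p_t$, the edges with $\lambda\in I_e$ are exactly those entering $U=\{v:p_v>\lambda\}$. Thus $g=\nu(\delta^-(U))\ge\kappa$.

**Lemma 4.** *Let a level $\lambda(\phi)$ move at constant speed $\mu\in[\frac1{\kappa+1},\frac1\kappa]$. At each regular particle for which it is generic and in the safe zone,*
$$\frac d{d\phi}\Psi(\phi,\lambda(\phi))\ \le\ -\Big[p_t'-\frac1\kappa\Big]^++(n+1)\cdot\mathbf 1[\lambda(\phi)\text{ is not clean}].$$

A level that stays clean forever therefore bounds the total loss against the optimal rate. To find such a level, we first apply Lemma 4 with speed $1/(\kappa+1)$. This shows that the source side of a suitable minimum cut falls far behind the sink side. A level of speed $1/\kappa$ placed between the two sides then stays clean.

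**Theorem 5.** *Consider a storage-limited network with integer inflow rate and integer outflow capacities. If $B\ge64N^{11}D$, then every Nash flow over time $f$ satisfies*
$$T_f(M)\le T_{\rm opt}(M)+16N^{10}D\qquad\text{for all }M>0.$$
*In particular, $\mathrm{PoA}_\infty=1$.*

We have not optimized the exponents. However, the factor $64N^{11}$ cannot be replaced by $o(N)$, as shown at the end of Appendix A. The case $D=0$ extends the optimality result of Koch and Skutella [7] to spillback.

**Corollary 1.** *If all simple $s$-$t$ paths of a storage-limited network have the same transit time, then $\mathrm{PoA}(M)=1$ for all $M$, whatever the storage capacities.*

## 5 Conclusions

In storage-limited networks, the damage done by spillback is controlled by the ratio of detour to buffer time. The PoA can be unbounded on three vertices at $\rho=1$. It is bounded independently of the capacities for $\rho<1$, and it equals $1$ in the long run once $\rho$ is small enough for the given capacities. These guarantees hold for every equilibrium, including those that never settle.

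Three questions remain open.

1. For equilibria that are not eventually linear, Theorems 1 and 3 leave a gap. Can oscillations push $\mathrm{PoA}_\infty$ above $1/(1-\rho)$?
2. Can the factor $64N^{11}$ in Theorem 5 be replaced by a function of $n$ alone?
3. Does enough storage give $\mathrm{PoA}_\infty=1$ assuming only $\nu_e^+>\nu_e$?

## A Proofs of Section 3

We use the following result [2, Theorems 1 and 3] for the model without spillback. If the constant inflow rate is at most the capacity of a minimum cut, then there is a Nash flow over time whose queues are constant after a finite time. From then on, its route choices form a minimum-cost static flow of value equal to the inflow rate, with costs $\tau$ and capacities $\nu$.

**Proof of Theorem 1.** Fix integers $0<j<k$ and rationals $0<B<k$ and $0<\varepsilon<j$.

*The core network.* The network $K$ has a vertex $v$ at position $0$, the sink $t$ at position $k$, and two vertices $i^-,i^+$ at each integer position $0<i<k$. We read $i^\pm$ as $v$ for $i\le0$ and as $t$ for $i\ge k$. The *span* of an edge is the difference between the positions of its ends. All edges have outflow capacity $1$, and there are three types:

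- fast edges $i^+\to(i+k-j)^-$ for $-(k-j)<i<k$, of transit time $0$;
- slow edges $i^-\to(i+j)^+$ for $-j<i<k$, of transit time equal to their span;
- connectors $i^-\to i^+$ for $0<i<k$, of transit time $0$.

Every $v$-$t$ path has transit time at most $j$. This is clear if it has at most one slow edge. Otherwise a fast edge of span $k-j$ lies between two of its slow edges, and all its spans add up to $k$.

One unit on all fast and slow edges is a flow of value $k$. One unit on all fast edges and connectors is a flow of value $k-j$ and cost $0$. Each unit interval of $[0,k]$ is covered by $k-j$ fast edges, so their spans sum to $k(k-j)$. Hence every feasible static flow $y$ in $K$ satisfies
$$\sum_e\tau_ey_e=k|y|-\sum_{e\text{ fast}}\mathrm{span}(e)\,y_e\ \ge\ k\big(|y|-(k-j)\big).\tag{5}$$

*The spillback network.* Add an edge $e^*=vt$ with transit time $0$, outflow capacity $\varepsilon$ and storage $\varepsilon B$. Add an edge $sv$ with transit time $0$ and outflow capacity $k$, and let $r_0=k$. All other storage capacities are infinite, and all inflow capacities exceed $\nu_\Sigma$. This network is acyclic and storage-limited. It has buffer time $B$, largest detour $D\le j$, and $\kappa=k$.

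*An auxiliary equilibrium.* Consider $K+e^*$ without spillback, with source $v$, inflow rate $k$, and an extra *bypass* $vt$ of capacity $k$ and transit time $B$. Take the equilibrium from [2], and let $w(\theta)\le k$ be the rate at which it enters $K+e^*$.

Since $0<B<k$, inequality (5) shows that a minimum-cost flow of value $k$ sends exactly $k-j$ through $K$ and $\varepsilon$ through $e^*$. So eventually $w=k-j+\varepsilon$.

The bypass never has a queue. Thus $e^*$ receives flow only when its waiting time is at most $B$, and its load never exceeds $\varepsilon B$. At almost every time with $w<k$ the bypass is active, so the load of $e^*$ equals $\varepsilon B$. At almost every time at which the load equals $\varepsilon B$, its derivative is zero, and so $f^+_{e^*}=f^-_{e^*}=\varepsilon$. In particular, $w\ge\varepsilon$ almost everywhere.

*The equilibrium with spillback.* Keep the auxiliary flow on $K+e^*$, and give $sv$ inflow $k$ and outflow $w$. Put $c_v=w/k$, and let all other spillback factors be $1$. The inflow and fair allocation conditions hold. The edge $sv$ is throttled only when $w<k$, and then $e^*$ is full with $f_{e^*}^+=b_{e^*}^+$. So the flow is feasible.

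Its routes from $v$ are shortest in the auxiliary network, and they remain shortest without the bypass. It is therefore a Nash flow over time. It is eventually linear, because $w$ and the queues in $K+e^*$ are eventually constant. By (3),
$$\lim_{M\to\infty}\frac{T_f(M)}{T_{\rm opt}(M)}=\frac k{k-j+\varepsilon}.$$
Now choose $j/k<\rho$ close to $\rho$, choose $B\in[j/\rho,k)$, and let $\varepsilon$ be small. ∎

Taking $j=2$, $\varepsilon=1$ and $B=k-1$ gives integer capacities with $N\le6k$, $B\ge\frac{k-1}2D$ and $\mathrm{PoA}_\infty\ge\frac k{k-1}$. This proves the remark after Theorem 5.

## B Proofs of Section 4

**Proof of Lemma 1.** For $e_0$ we have $x'_{e_0}=1=r_0p_s'$, so we need only consider edges of $E$.

(a) The first claim follows from (1) and $f_e^-\le\nu_e$. Suppose $\ell_v(\phi)<\ell_u(\phi)+\tau_e$. For $\psi$ slightly below $\phi$,
$$x_e(\phi)=F_e^-(\ell_v(\phi))\le F_e^+(\ell_v(\phi)-\tau_e)\le F_e^+(\ell_u(\psi))=x_e(\psi).$$
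Hence $x_e'(\phi)=0$. Since cycles have positive transit time, the support of the unit flow $x'$ is acyclic, and the path decomposition follows.

(b) First let $e=uv$ have $I_e(\phi)\neq\emptyset$, and let $\xi\in(\ell_u(\phi)+\tau_e,\ \ell_v(\phi))$. The definitions of $\ell_v$ and $q_e$ give
$$F_e^-(\xi)<F_e^+(\ell_u(\phi))=x_e(\phi),\qquad\text{and hence}\qquad z_e(\xi)>0.\tag{6}$$
Since $\xi>\pi_u+\tau_e\ge\pi_v$, we have $\xi=\ell_v(\phi_1)$ for some $\phi_1<\phi$. By (6), $x_e(\phi_1)<x_e(\phi)$. So some regular $\phi_2\in(\phi_1,\phi)$ has $x_e'(\phi_2)>0$. By (a),
$$\xi-\pi_v\le p_v(\phi_2)\le p_t(\phi_2)\le p_t(\phi).$$
Letting $\xi$ increase to $\ell_v(\phi)$ gives $p_v(\phi)\le p_t(\phi)$.

For an arbitrary vertex, follow a $\tau$-shortest path from $s$ to it. We have $p_s\le p_t$ because $\ell_t\ge\ell_s+\pi_t$. Each edge $e=uv$ of the path has $\bar\tau_e=0$, so either $p_v\le p_u$ or $I_e\ne\emptyset$. The claim follows by induction along the path.

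(c) If $e=vw$ is full at time $\ell_v$, then (1) gives $\sigma_e=F_e^-(\ell_w)-F_e^-(\ell_v)$. Hence $\ell_w-\ell_v\ge\sigma_e/\nu_e$. As $\pi_w-\pi_v\le\tau_e$, we get $p_w-p_v\ge B$. Now apply (b).

(d) Suppose an edge entering $v$ is throttled. The total flow into $v$ is then less than $\sum_{e'\in\delta^-(v)}\nu_{e'}$, and so less than the inflow capacity of every edge leaving $v$. The edge provided by the no-slack condition must therefore be full.

Every time $\xi$ slightly below $\ell_v(\phi)$ equals $\ell_v(\psi)$ for some $\psi<\phi$, and
$$p_v(\psi)>p_t(\phi)-B\ge p_t(\psi)-B.$$
By (c), no edge leaving $v$ is full at such times, so $e$ is not throttled at almost all of them. By (6), $f_e^-=\nu_e$ almost everywhere just below $\ell_v(\phi)$. Taking left derivatives in (1) gives the claim. ∎

**Proof of Lemma 3.** Let $Q$ be the set of edges $e=uv$ with $I_e\ne\emptyset$ and $p_v>\lambda$. For an edge outside $Q$, its term in $Z$ either vanishes near $(\phi,\lambda)$ or has derivative zero by regularity. For an edge in $Q$, the term is locally $\nu_e(p_v-\lambda)$ if $\lambda\in I_e$, and $\nu_e(p_v-p_u-\bar\tau_e)$ otherwise. So $Z$ is differentiable, $\partial_\lambda Z=-g$, and
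$$\partial_\phi Z=\sum_{e\in Q:\ \lambda\in I_e}\nu_ep_v'+\sum_{e\in Q:\ \lambda\notin I_e}\nu_e(p_v'-p_u').\tag{7}$$
By Lemma 1(d), $x_e'=\nu_ep_v'$ on $Q$. The contribution of an edge $e=uv$ to (7) is therefore as follows.

- If $x_e'=0$ or $p_v<\lambda$, it is at most $0$.
- If $e$ crosses $\lambda$, it is at most $x_e'$.
- If $x_e'>0$ and $p_u>\lambda$, it equals $x_e'(1-p_u'/p_v')$. This also holds for $e\notin Q$, since then $p_v=p_u+\bar\tau_e$ and $p_u'=p_v'$.

Decompose $x'$ into paths. By Lemma 1(a), $p'$ is positive at all vertices of $V$ on these paths. Each path has exactly one crossing edge, with head $w$ say, followed by at most $n-1$ edges. For each of the later edges,
$$1-p_u'/p_v'\le\min\{1,\ \ln(p_v'/p_u')\}.$$
The logarithms telescope. So the path contributes at most $\min\{n,\,1+\ln(p_t'/p_w')\}$ per unit of flow. Summing over the paths proves the lemma. ∎

**Proof of Theorem 3.** Let $Y(\phi)=\frac1B\int_0^BZ(\phi,p_t(\phi)-\xi)\,d\xi$. Then $Y\ge0$ and $Y(0)=r_0B/2$.

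For $\alpha,z>0$ we have $1+\ln z\le\alpha z+\ln(1/\alpha)$. Together with $x_e'\le\nu_ep_v'$, this shows that a crossing edge satisfies
$$x_e'\Big(1+\ln\frac{p_t'}{p_v'}\Big)\le\alpha\nu_ep_t'+x_e'\ln\frac1\alpha.\tag{8}$$

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$. By (8), the crossing edges with $\lambda\in I_e$ contribute at most $\alpha gp_t'+\ln(1/\alpha)$ to the bound of Lemma 3.

Any other crossing edge has $\lambda\in(p_u,p_u+\bar\tau_e)$. For a given edge, this happens on a fraction at most $\bar\tau_e/B$ of the safe zone. We bound the contribution of these edges either by $nx_e'$ or by (8) with $\gamma$ in place of $\alpha$.

We have $\sum_ex_e'\bar\tau_e\le D$ and $\sum_e\nu_e\bar\tau_e\le\nu_\Sigma D$. By Lemma 2, the average of $g$ over the safe zone is at least $(1-\rho)\kappa$. Averaging $\partial_\phi Z-gp_t'$ therefore yields
$$Y'\le-(1-\alpha)(1-\rho)\kappa p_t'+\ln\frac1\alpha+\rho\min\Big\{n,\ \gamma\nu_\Sigma p_t'+\ln\frac1\gamma\Big\}.$$

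Put $R=\kappa p_t(M)/M$. By (3), $R\ge1$ and $T_f(M)/T_{\rm opt}(M)\le R$. Integrating over $[0,M]$ with $\gamma=\kappa/(\nu_\Sigma R)\le1$ gives
$$(1-\alpha)(1-\rho)R\le\ln\frac1\alpha+\rho\min\Big\{n,\ 1+\ln\frac{\nu_\Sigma R}\kappa\Big\}+\frac{r_0B}{2M}.\tag{9}$$
This holds for every Nash flow over time. Hence $R^*=\limsup_{M\to\infty}\sup_fR$ is finite and satisfies (9) without the last term.

Write $X=(1-\rho)R^*$ and $W=\nu_\Sigma/((1-\rho)\kappa)\ge1$. Taking $\alpha=1/2$ gives
$$X\le2\ln2+2+2\ln X+2\ln W.$$
Since $2\ln X\le X/2+1$, it follows that $X\le9+4\ln W\le9W$. Thus $1+\ln(XW)\le4+2\ln W$, and the minimum in (9), evaluated at $R^*$, is at most $\Lambda$.

Finally, take $\alpha=1/(1+\eta)$ with $\eta=\sqrt{\Lambda\rho}$. Then $\ln(1/\alpha)\le\eta$, and
$$X\le\frac{1+\eta}\eta(\eta+\eta^2)=(1+\eta)^2.$$
As $\mathrm{PoA}_\infty\le R^*$, the theorem follows. ∎

**Proof of Theorem 4.** For large $\phi$, each function $p_t-p_v$ is affine, and it is non-negative by Lemma 1(b). So it is constant or tends to infinity. In particular, $p_v'\le p_t'$ for all $v$. The set $V_0=\{v:p_v>p_t-B\}$ is eventually fixed, and $p_v'=p_t'>0$ on it.

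Let $v\in V_0$ and $e=vw$. By Lemma 1(c), $e$ is not full at large times. By (1) and Lemma 1(a), almost every large $\phi$ satisfies
$$f_e^+(\ell_v(\phi))=\frac{x_e'}{p_v'}\le\nu_e\frac{p_w'}{p_t'}\le\nu_e<\nu_e^+.$$
The label $\ell_v$ is affine with positive slope, so $f_e^+<b_e^+$ at almost all large times. By the no-slack condition, no edge entering $v$ is throttled at these times.

Using (6) as in the proof of Lemma 1(d), we get $x_e'=\nu_ep_t'$ at large regular particles for every edge $e$ with head in $V_0$ and $I_e\ne\emptyset$. Each path of $x'$ contains at most one edge whose waiting interval contains a given level. Hence $g\,p_t'\le1$ throughout the safe zone. Lemma 2 now gives $(1-\rho)\kappa p_t'\le1$. By (3), $T_f(M)/T_{\rm opt}(M)$ tends to $\kappa p_t'$. ∎

**Proof of Lemma 4.** The derivative in question equals
$$\partial_\phi Z-\kappa p_t'-(g-\kappa)\mu.\tag{10}$$
By Lemma 3 it is at most $n+1-\kappa p_t'$. Since $\kappa\ge1$, this settles the levels that are not clean.

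Now let $\lambda$ be clean. Put $U=\{v:p_v>\lambda\}$, and let $Q$ be as in (7). We adapt the level-set argument of [2]. For $\zeta>0$ let $A=\{v\in U:p_v'>\zeta\}$, and consider four sets of edges:

- $C_1$ and $C_2$ consist of the edges of $\delta^-(U)$ with head in $A$ and in $U\setminus A$, respectively;
- $Q_+$ consists of the edges of $Q$ from $U\setminus A$ to $A$;
- $Q_-$ consists of the edges of $Q$ from $A$ to $U\setminus A$.

As $\lambda$ is clean, $C_1\cup C_2\subseteq Q$ and $\nu(C_1)+\nu(C_2)=g$. Equation (7) becomes
$$\partial_\phi Z=\int_0^\infty\Delta(\zeta)\,d\zeta,\qquad\text{where }\ \Delta(\zeta)=\nu(C_1)+\nu(Q_+)-\nu(Q_-).$$

No flow of $x'$ leaves $U$, and a flow-carrying edge inside $U$ that is not in $Q$ has $p_u'=p_v'$. Flow conservation on $A$ and on $U\setminus A$ therefore gives
$$x'(C_1)+x'(Q_+)-x'(Q_-)=\mathbf 1[\zeta<p_t'],\qquad x'(Q_+)-x'(Q_-)\le x'(C_2).$$
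By Lemma 1(d), $x_e'\ge\zeta\nu_e$ on $C_1\cup Q_+$ and $x_e'\le\zeta\nu_e$ on $C_2\cup Q_-$. The first relation thus yields $\zeta\Delta(\zeta)\le\mathbf 1[\zeta<p_t']$, and the second yields $\Delta(\zeta)\le g$.

The number $\Delta(\zeta)$ is an integer. So it is at most $\kappa$ for $\zeta>\frac1{\kappa+1}$, and at most $\kappa-1$ for $\zeta>\frac1\kappa$. Using $g\ge\kappa$, we obtain
$$\partial_\phi Z-\kappa p_t'\le\int_0^{p_t'}(\Delta(\zeta)-\kappa)\,d\zeta\le\frac{g-\kappa}{\kappa+1}-\Big[p_t'-\frac1\kappa\Big]^+.$$
Inserting this into (10) and using $\mu\ge\frac1{\kappa+1}$ completes the proof. ∎

**Proof of Theorem 5.** Recall that we may take $D>0$. If the largest detour is $0$, we apply the argument with arbitrarily small positive $D$.

The *height* of a level $\lambda$ at particle $\phi$ is $\lambda-\phi/\kappa$. Let $a_v=p_v-\phi/\kappa$ be the height of $p_v$. Put
$$C=16N^{10}D,\qquad H=3NC,\qquad\phi_0=\kappa(\kappa+1)H\le\tfrac32N^3C.$$
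By (3), it suffices to show that $a_t<C$ for all particles.

*The sink side of a minimum cut.* Among the sets $U\subseteq V$ containing $t$, the least value of $\nu(\delta^-(U))$ is $\kappa$. The minimizers are closed under union, so there is a largest one, $U^*$.

Integrating Lemma 1(a) gives $x_e\le\nu_ep_v$ for $e=uv$. The flow $x(\phi)$ sends at least $\phi$ into $U^*$, so
$$\sum_{e=uv\in\delta^-(U^*)}\nu_ea_v\ge0.$$
Here $a_v\le a_t$, and the $\nu_e$ are positive integers with sum $\kappa$. It follows that $a_t\ge0$ and that each of these heads has $a_v\ge-(\kappa-1)a_t$. Every vertex of $U^*$ is reached by a path of active edges, which passes through one of these heads. Since $p$ is non-decreasing along such a path,
$$a_v\ge-(\kappa-1)a_t\qquad\text{for all }v\in U^*.\tag{11}$$

Suppose for a contradiction that $\phi^*$ is the first particle with $a_t(\phi^*)=C$. On $[0,\phi^*]$ we have $0\le a_t\le C$. As $B\ge4NC\ge H+2C$, all heights in $(-H-C,0)$ lie in the safe zone during this period.

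Consider an interval of such levels that has length $\beta$ and moves at a speed allowed in Lemma 4. Let $\bar\Psi$ be the average of $\Psi$ over it. Since $(n+1)m\le N^2$, the lemma gives
$$\bar\Psi'\le-[a_t']^++N^2D/\beta.\tag{12}$$

*Step 1: the loss up to $\phi_0$ is small.* Use the fixed heights $(-\beta,0)$ with $\beta=C/(2N^3)$. Initially $\bar\Psi\le N\beta/2$. By (4) and (12), every $\phi\le\min\{\phi_0,\phi^*\}$ satisfies
$$a_t(\phi)\le\frac{N\beta}2+\kappa D+\frac{N^2D\phi_0}\beta\le\frac C{4N^2}+4N^8D=\frac C{2N^2}.\tag{13}$$
In particular, $\phi^*>\phi_0$.

*Step 2: the source side stays far behind.* We claim that
$$a_v(\phi)<-\kappa C-D\qquad\text{for all }v\in V\setminus U^*\text{ and }\phi\in[\phi_0,\phi^*].\tag{14}$$
Start with the heights $(-C,0)$ at particle $\phi-\phi_0$. There $\bar\Psi\le2NC$ by (4). Move these levels at speed $1/(\kappa+1)$. At particle $\phi$ they have heights $(-H-C,-H)$, and (12) gives
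$$\bar\Psi\le2NC+N^2D\phi_0/C\le2NC+\tfrac32N^5D.$$

Now suppose that some $v\notin U^*$ violates (14). At each clean level below $p_v$, the corresponding set $U$ contains $v$. It is therefore not a minimizer, and $g\ge\kappa+1$. At all other clean levels below $p_t$ we have $g\ge\kappa$. The remaining levels have measure at most $mD$. So every level of height below $-H$ has
$$\Psi\ge(H-\kappa C-D)-(\kappa+1)mD\ge\tfrac52NC-N^2D.$$
This contradicts the upper bound on $\bar\Psi$, because $NC/2=8N^{11}D$. Thus (14) holds.

*Step 3: one level stays clean.* Let $\phi\in[\phi_0,\phi^*]$. By (11), (14) and $\bar\tau_e\le D$, all levels with heights in $[-\kappa C,\,-(\kappa-1)a_t)$ are clean. They have $U=U^*$ and hence $g=\kappa$.

In particular, the level of fixed height $-\kappa C$ is clean and in the safe zone throughout $[\phi_0,\phi^*]$. At $\phi_0$, only the heights between $-(\kappa-1)a_t$ and $a_t$ contribute to its value of $\Psi$. That value is therefore at most $N\kappa\,a_t(\phi_0)$. Applying Lemma 4 to this level and using (4) and (13), we obtain
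$$a_t(\phi^*)\le(1+N\kappa)\,a_t(\phi_0)+\kappa D\le N^2\cdot\frac C{2N^2}+\kappa D<C.$$
This contradicts the choice of $\phi^*$. ∎
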